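# A SHARP HELLINGER THRESHOLD FOR IDENTIFYING THE NUMBER OF CELLS OF A STEP DENSITY

Claude

*Autonomous unpublished manuscript*

Suppose $n$ independent observations come from a step density $f$ on $[0,1]$ whose cutpoints, heights and number of cells $k\le n$ are unknown. Let $\delta(f)$ be the squared Hellinger distance from $f$ to the densities with fewer cells, and fix $0<\varepsilon<1$. We give a polynomial-time rule that returns $k$ with probability tending to one, uniformly over all $f$ with $\delta(f)\ge(1+\varepsilon)\log(nk)/n$. The rule uses neither $k$ nor $\varepsilon$, and cells may be arbitrarily narrow, tall or empty. Conversely, for $3\le K\le n$, no rule succeeds uniformly over the densities with at most $K$ cells and $\delta(f)\ge(1-\varepsilon)\log(nK)/n$. We also find the exact threshold when the ratio of the heights is bounded, and when every cell has probability at least $n^{-\alpha}$, $0<\alpha<1$. The same rule attains all of these thresholds.

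*Key words and phrases.* Change-points, exact recovery, Hellinger distance, histogram, order statistics, spacings.

**1. Introduction.** Suppose $X_1,\dots,X_n$ is an independent sample from a density $f$ on $[0,1]$ that is constant on each of finitely many intervals. Let $k=k(f)$ be the least possible number of such intervals. Call them the cells $I_j=(\tau_{j-1},\tau_j)$, where $\tau_0=0$ and $\tau_k=1$, and call their heights $h_j\ge0$. Kanazawa (1988, 1992) selected cutpoints among the order statistics by a criterion built from the spacings, and proved the resulting histogram consistent when $k$ is given. He left open how $k$ is to be found from the sample [Kanazawa (1992), Section 1]. We determine when this can be done, including the leading constant.

Automatic variable cell histograms, such as those of Rozenholc, Mildenberger and Gather (2010) and Simensen, Christensen and Hjort (2025), are justified by bounds on their risk. Recovery of the number of cells has been studied mostly for Gaussian regression. Yao (1988) proved the Schwarz criterion consistent for a fixed signal. Frick, Munk and Sieling (2014) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) let the signal vary with $n$, and obtained conditions for many change-points that are optimal up to constant factors. The latter authors leave the exact constant open. For densities, the closest procedure is the essential histogram of Li, Munk, Sieling and Walther (2020), which has the fewest cells in a multiscale confidence set.

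Exact constants are known for isolated features on a flat background. Rivera and Walther (2013) treat one raised interval in a density, Jeng, Cai and Li (2010) treat sparse Gaussian segments, and Butucea, Ndaoud, Stepanova and Tsybakov (2018) treat sparse Gaussian means. A general step density has no background. A competitor with fewer cells can also move all of its cutpoints and so spread its error over many cells.

We measure the difficulty of the problem by Kanazawa's theoretical histogram. Put $\mathrm{HD}(g,f)=\int(g^{1/2}-f^{1/2})^2$, let $\mathscr L(j)$ be the densities with at most $j$ cells, and define
$$\delta(f)=\inf_{g\in\mathscr L(k-1)}\mathrm{HD}(g,f),$$
with $\delta(f)=\infty$ if $k=1$. The critical size of $\delta(f)$ turns out to be $\log(nk)/n$. Our model and measure of separation differ from those of Verzelen et al., and we make no claim about their constant.

The threshold has a simple source. Let $\Lambda(x,y)=x\log(x/y)-x+y$, with $\Lambda(0,y)=y$. For an observed count $x$ and two expected counts $a$ and $b$,
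$$\Lambda(x,a)+\Lambda(x,b)\ge(a^{1/2}-b^{1/2})^2. \tag{1}$$
A test of a proposed histogram has about $n$ places to inspect, so it must tolerate a discrepancy $\Lambda(x,b)$ of about $\log n$. A cell can be missed in only about $k$ places, and there the discrepancy $\Lambda(x,a)$ from the truth is at most about $\log k$. By (1), a local Hellinger error above $\log(nk)/n$ is noticed. The main task is to show that nearly all of $\delta(f)$ appears as one local error, and to test for such errors without raising either tolerance.

We now state the rule. Throughout, $n\ge3$ and
$$L=\log n,\qquad \sigma=L^{2/3},\qquad r=\lfloor L^{1/3}\rfloor .$$
Cells and their subintervals are open, and $N(A)$ is the number of observations in $A$.

STEP 1. A *candidate* is a partition of $[0,1]$ at order statistics, with a weight $w(C)\in\{0,\dots,n\}$ for each cell $C$. Its height on $C$ is $g=w(C)/(n|C|)$, and $g$ need not integrate to one. For a subinterval $A$ of $C$ put
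$$b(A)=1+n\int_Ag,\qquad \psi(A)=\Lambda(N(A),b(A)).$$
Call $A$ an *edge interval* of $C$ if its distance from an endpoint of $C$ is at most $r|A|$. The *score* of $C$ is the integer part of the supremum of $\sum\psi(A)$ over sets of at most two disjoint edge intervals.

STEP 2. A candidate *passes at level $j$* if it has at most $j$ cells and satisfies the following.

T1. For every integer $l\ge0$ with $2^l\le n$, and any two abutting subintervals $A,A'$ of one cell with $b(A),b(A')\ge2^l$,
$$\psi(A)+\psi(A')\le\log(n/2^l)+\sigma .$$

T2. The scores of any $2r+1$ or fewer consecutive cells sum to at most $\log j+\sigma$.

STEP 3. Let $\hat k$ be the least $j\le n$ at which some candidate passes, or $n$ if there is none.

Taking the simplest density that survives a test goes back to Donoho (1988) and Davies and Kovac (2004). The dependence of T1 on scale follows Dümbgen and Spokoiny (2001). The role of T2 is to pool evidence across the cutpoints of the candidate. The rule can be evaluated in polynomial time by dynamic programming (Lemma A.3).

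EXAMPLE 1.1. Let $f$ be uniform except for a central gap of length $\ell\to0$. Then $k=3$ and $\delta(f)\sim\ell$. The threshold is $\ell\sim\log n/n$, the size of the largest uniform spacing.

EXAMPLE 1.2. Let $f$ be uniform except on $n^\beta$ short, well separated intervals of length $\ell$, where its height is multiplied by $\theta<1$. Then $\delta(f)\sim\ell(1-\theta^{1/2})^2$. When $\theta>0$, a low cell can escape notice by receiving too many observations. Our lower bounds use these densities, with $\theta$ chosen according to $\beta$.

Section 2 states the results and Section 3 proves them. Three auxiliary lemmas are in the Appendix.

**2. The threshold.** The first theorem places no restriction on widths or heights.

THEOREM 1. *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and every step density $f$ on $[0,1]$ with $k\le n$ cells, the following hold with probability at least $1-e^{-\sigma/4}$.*

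(a) $\hat k\le k$.

(b) *If*
$$n\delta(f)\ge\log(nk)+20(\log n)^{2/3}, \tag{2}$$
*then $\hat k=k$, and the cutpoints $s_1<\dots<s_{k-1}$ of every candidate passing at level $k$ satisfy $\tau_{j-1}<s_j<\tau_{j+1}$.*

The tolerances are chosen for asymptotics, and we have not tried to make $n_0$ small.

The second theorem shows that the leading term in (2) is exact. It also shows that the rule takes full advantage of either of the following conditions, without being told which one holds.

H($\rho$). $\min_jh_j\ge\rho\max_jh_j$, where $0\le\rho<1$.

W($\alpha$). Every cell has probability at least $n^{-\alpha}$, where $0<\alpha<1$.

Condition H(0) is no restriction. For $1/2\le s<1$ and $\theta\ge0$ define
$$q_s(\theta)=\frac{1-s+s\theta-\theta^s}{(1-\theta^{1/2})^2},\qquad q_s(1)=2s(1-s).$$

THEOREM 2. *Let $3\le K_n\le n$ and $\log K_n/\log n\to\beta$. Fix either* H($\rho$), *or* W($\alpha$) *with $\alpha\ge\beta$. For $\gamma>0$, let $\mathscr F_n(\gamma)$ be the step densities on $[0,1]$ that satisfy this condition and have $k(f)\le K_n$ and $\delta(f)\ge\gamma\log n/n$. Put*
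$$\gamma^*=\inf_{1/2\le s<1}\frac{1-s+s\beta}{q_s(\rho)}\ \ \text{under H}(\rho),\qquad \gamma^*=\frac{(\alpha^{1/2}+\beta^{1/2})^2}{2}\ \ \text{under W}(\alpha).$$

(a) *If $\gamma>\gamma^*$, then $\inf_{f\in\mathscr F_n(\gamma)}\Pr_f\{\hat k=k(f)\}\to1$.*

(b) *If $\gamma<\gamma^*$, then every sequence of estimators $\tilde k$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathscr F_n(\gamma)}\Pr\nolimits_f\{\tilde k=k(f)\}\le\begin{cases}1/2,&\beta=0,\\0,&\beta>0.\end{cases} \tag{3}$$

Since $q_s(0)=1-s$, the unrestricted case gives $\gamma^*=1+\beta$. This is the threshold $\log(nK_n)/n$. By passing to subsequences, it applies to every sequence with $3\le K_n\le n$.

Both theorems follow from three propositions. Call an interval *anchored* if it lies in a cell $I_j$ of $f$ and shares an endpoint with it. Call it *thick* if, in addition, its length is at least $|I_j|/(r+1)$. A *local family* is a set of at most $4r$ disjoint anchored intervals lying in at most $2r$ consecutive cells of $f$. Put $a(A)=1+n\int_Af$.

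PROPOSITION 1. *For $n\ge n_0$ and $k\le n$, with probability at least $1-e^{-\sigma/4}$, some candidate passes at level $k$ and every local family $\mathscr A$ satisfies*
$$\sum_{A\in\mathscr A}\Lambda(N(A),a(A))\le\log k+\sigma. \tag{4}$$

The next proposition is deterministic. For an interval $J$ made up of $m\ge2$ consecutive cells of $f$, let $d_J^2$ be the infimum of $\int_J(f^{1/2}-w)^2$ over step functions $w$ with fewer than $m$ cells on $J$. Write $d=d_{[0,1]}$, so that $d\le d_J$. On a fixed partition with orthogonal projection $\Pi$, the least value of $\mathrm{HD}(g,f)$ is $2-2\|\Pi f^{1/2}\|_2$. Hence $\delta(f)=2-2(1-d^2)^{1/2}$, and
$$d^2\le\delta(f)\le d^2+d^4. \tag{5}$$

PROPOSITION 2. *Let $J$ consist of $m\ge2$ consecutive cells of $f$. Let $\mathscr C$ be an interval partition of $[0,1]$ whose interior cutpoints avoid the $\tau_j$, with at most $m-2$ of them in $J$. If $v$ is constant on each cell of $\mathscr C$, there is a local family $\mathscr A$ with*
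$$d_J^2\le\Big(1+\frac2r\Big)\sum_{A\in\mathscr A}\int_A(f^{1/2}-v)^2 \tag{6}$$
*that is of one of two kinds.*

(P) *It consists of two abutting intervals in one cell of $\mathscr C$. One is a whole cell of $f$, and the other is either a whole cell of $f$ or longer than the first.*

(E) *It consists of thick intervals that are edge intervals of at most $2r+1$ consecutive cells of $\mathscr C$, with at most two in each cell.*

For the last proposition, take numbers $0\le a<b$ depending on $n$ and put
$$\nu=n(1+2/L),\qquad\ell=b/\nu,\qquad\theta=a/b,\qquad M=\lfloor1/(L\ell)\rfloor .$$
Place $M$ disjoint blocks of length $L\ell$ in $[0,1]$, and let $D_i$ be the central interval of length $\ell$ in block $i$. For $S\subset\{1,\dots,M\}$, let $\lambda_S$ equal $\theta$ on $\bigcup_{i\in S}D_i$ and $1$ elsewhere. The density $f_S=\lambda_S/\int\lambda_S$ has $2|S|+1$ cells.

PROPOSITION 3. *Let $K_n$ and $\beta$ be as in Theorem 2, and let $0<\alpha\le1$, $\alpha\ge\beta$ and $0<\eta<1$. Suppose $b=n^{1-\alpha+o(1)}$, and that some $x\in[a,b)$, equal to $a$ if $\beta=0$, satisfies*
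$$\Lambda(x,b)=(\eta\alpha+o(1))L,\qquad\Lambda(x,a)=(\eta\beta+o(1))L,\qquad x\log^2(b/a)=O(L). \tag{7}$$
*The last condition is omitted if $x=a=0$. Then $n\delta(f_S)\ge(1-o(1))(b^{1/2}-a^{1/2})^2$ uniformly in $S$, and (3) holds with the infimum taken over the $f_S$ that have at most $K_n$ cells.*

**3. Proofs.** The letter $c$ denotes absolute constants, and $n$ is taken large. We discard the null event on which two observations coincide, or an observation falls outside the open cells of positive height.

PROOF OF PROPOSITION 1. Let $F$ be the distribution function of $f$. The points $\xi_i=nF(X_i)$ are independent and uniform on $(0,n)$. We use the event $\Omega$ and the quantities $\Lambda^*$ and $U(Z)$ of Lemma A.1, and work on $\Omega$. There the image under $nF$ of every spacing, including the two end spacings, has length at most $cL$.

Assign each spacing to a cell of least height among the cells of $f$ that it meets. If the observation between two successive spacings lies in $I_j$, the first spacing is assigned an index at most $j$ and the second an index at least $j$. Thus the spacings assigned to $I_j$ join to form an interval $C_j$, possibly empty. Every observation inside $C_j$ lies in $I_j$, and $f\ge h_j$ almost everywhere on $C_j$. The nonempty $C_j$, with weights $\lfloor nh_j|C_j|\rfloor\le n$, form a candidate with at most $k$ cells. We show that it passes.

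If $h_j=0$, then $\psi(A)=\Lambda(0,1)=1$ for all $A\subset C_j$. Such a cell satisfies T1 and has score at most 2.

If $h_j>0$, let $\phi_j$ be the affine function that agrees with $nF$ on $I_j$. Since $C_j$ meets $I_j$ and $f\ge h_j$ on $C_j$,
$$\phi_j(C_j)\subset\big(nF(\inf C_j),\,nF(\sup C_j)\big).$$
These ranges are disjoint for different $j$. The only $\xi_i$ in the $j$th range are the points $\phi_j(X_i)$ with $X_i\in C_j$. For $A\subset C_j$, the interval $\tilde A=\phi_j(A)$ therefore contains exactly $N(A)$ of the $\xi_i$. Also $\max(1,|\tilde A|)\le b(A)\le|\tilde A|+1$. Hence
$$\psi(A)\le\Lambda^*(\tilde A). \tag{8}$$

Consider a pair $A,A'$ in T1 at scale $l$. The common endpoint of their images is within $2^l$ of a multiple $z\in[0,n]$ of $2^l$. Both images have length at least $2^l-1$, so both are near $\{z\}$. There are at most $2n/2^l$ such $z$. By (8) and Lemma A.1 with $t=\log(n/2^l)$, summed over $z$ and $l$, the probability that $\Omega$ holds and T1 fails is at most $cLe^{-\sigma/3}$.

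For T2, put $z_j=\lfloor nF(\tau_j)\rfloor$ and $Z_0=\{z_0,\dots,z_k\}$. All spacings that meet $I_j$, except possibly the first and last, are assigned to it. So for nonempty $C_j$, the points $\inf C_j$ and $\tau_{j-1}$ lie in one closed spacing. Hence $nF(\inf C_j)$ is within $cL$ of $z_{j-1}$. When $h_j>0$, so is $\phi_j(\inf C_j)$, which lies between $nF(\inf C_j)$ and $nF(\tau_{j-1})$. The same holds at the right end with $z_j$. The image of an edge interval of $C_j$ is therefore near $\{z_{j-1},z_j\}$.

No element of $Z_0$ lies strictly between $z_{j-1}$ and $z_j$. If $C_j$ and $C_{j'}$ are successive nonempty cells, then $z_{j'-1}-z_j\le cL$. Thus the points $z_{j-1},z_j$ belonging to $2r+1$ consecutive cells of the candidate lie among $crL\le L^3$ consecutive elements of $Z_0$. Let $Z$ range over the at most $k+1$ sets formed by an element of $Z_0$ and its next $\lfloor L^3\rfloor-1$ successors, or as many as exist. By Lemma A.1, outside probability $2e^{-\sigma/3}$ all of them have $U(Z)\le\log k+\sigma/2$. Each sum in T2 is then at most $\log k+\sigma/2+2(2r+1)\le\log k+\sigma$.

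Finally consider a local family. Its intervals in cells of height zero contribute 1 each to (4). The others are mapped by $nF$ to disjoint intervals, each with an endpoint in a set $Z$ of at most $2r+1$ consecutive values $nF(\tau_j)$. They contribute at most $U(Z)$. At most $k$ such sets are needed, so (4) holds outside probability $e^{-\sigma/3}$.

The total exceptional probability is at most $n^{-1}+cLe^{-\sigma/3}\le e^{-\sigma/4}$. □

PROOF OF PROPOSITION 2. Write $u=f^{1/2}$ and $u_j=h_j^{1/2}$. We use the identity
$$\min_t\,[y(u'-t)^2+y'(u''-t)^2]=\frac{yy'}{y+y'}(u'-u'')^2. \tag{9}$$

Let $n_j$ be the number of cutpoints of $\mathscr C$ in $I_j$. Over the cells of $J$ we have $\sum(n_j-1)\le-2$. If some $n_j\ge2$ stood between every two successive zeros, this sum would be at least $-1$. So there are indices $i<i'$ of cells in $J$ with $n_i=n_{i'}=0$ and $n_j=1$ for $i<j<i'$.

For $i<j<i'$, let $I_j^-$ and $I_j^+$ be the parts of $I_j$ to the left and right of its cutpoint. Put $I_i^+=I_i$, $I_{i'}^-=I_{i'}$ and $I_i^-=I_{i'}^+=\emptyset$. The nonempty parts are anchored. For $i\le j<i'$, the parts $I_j^+$ and $I_{j+1}^-$ lie in one cell of $\mathscr C$, where $v$ has a value $v_j$. These cells of $\mathscr C$ are distinct and consecutive.

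If $i'=i+1$, replacing $u$ by $v_i$ on $I_i\cup I_{i+1}$ removes a cell. Then $\{I_i,I_{i+1}\}$ satisfies (6) and is of kind (P).

Let $i'>i+1$. Replacing $u_i$ by $u_{i+1}$ also removes a cell, so $|I_i|(u_i-u_{i+1})^2\ge d_J^2$. If $|I_{i+1}^-|>r|I_i|$, then by (9) the integral of $(u-v)^2$ over $I_i\cup I_{i+1}^-$ is at least $rd_J^2/(r+1)$. This again gives a family of kind (P). The case $|I_{i'-1}^+|>r|I_{i'}|$ is symmetric. We may therefore assume that neither inequality holds. Every nonempty part is then an edge interval.

Let $e_j$ be the integral of $(u-v)^2$ over the thick parts of $I_j$. It suffices to find at most $2r$ consecutive indices in $[i,i']$ for which $E=\sum e_j$ satisfies $d_J^2\le(1+2/r)E$. Their thick parts then form a family of kind (E).

Give $j$ the sign $+$ if $|I_j^+|\ge|I_j|/2$, and the sign $-$ otherwise. Then $i$ has sign $+$ and $i'$ has sign $-$. For any $p<p'$ with signs $+$ and $-$, respectively, we claim that
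$$d_J^2\le2e_p+\Big(1+\frac1r\Big)\sum_{p<j<p'}e_j+2e_{p'}, \tag{10}$$
where the first factor 2 can be dropped if $p=i$, and the last if $p'=i'$.

To prove this, let $w=v_p$ on $I_p$ and $w=v_{p'-1}$ on $I_{p'}$. On an intermediate cell let $w=v$ if both parts are thick. Otherwise extend the value of $v$ on the thick part to the whole cell. That part fills at least the fraction $r/(r+1)$ of the cell. Elsewhere let $w=u$. On the $p'-p+1$ cells from $I_p$ to $I_{p'}$, the function $w$ runs through a subsequence of $v_p,\dots,v_{p'-1}$ in order. So $w$ has fewer than $m$ cells on $J$, and its squared error is at most the right side of (10).

Now split $i,\dots,i'$ into maximal runs of equal sign. Call a run *long* if it has at least $r$ members or contains $i$ or $i'$. The first long run has sign $+$ and the last has sign $-$. Hence some long $+$ run has a $-$ run as the next long run. There are two cases.

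Suppose these two runs are not adjacent. The $+$ run is then followed by a short $-$ run, a short $+$ run and another $-$ run. So some $2r$ or fewer consecutive indices contain two disjoint pairs $(p,p+1)$ with signs $(+,-)$. By (10), each pair has $e_p+e_{p+1}\ge d_J^2/2$. Hence $E\ge d_J^2$.

Suppose they are adjacent. Take the last $r$ indices of the $+$ run and the first $r$ of the $-$ run, using a whole run if it has fewer than $r$ members. Let $E_+$ and $E_-$ be the corresponding sums of the $e_j$. If the first group contains $i$, put $p=i$. Otherwise it has $r$ members, and we choose $p$ in it with $e_p\le E_+/r$. Choose $p'$ in the second group in the same way. With $E=E_++E_-$, (10) gives $d_J^2\le(1+1/r)E+E/r$. □

PROOF OF PROPOSITION 3. Let $S\ne\emptyset$. A step function with fewer cells than $f_S$ has at most one cutpoint inside some block $i\in S$. If part of $D_i$ lies left of that cutpoint, the function is constant on this part together with the whole left flank of the block. The same holds on the right. Each flank has length $(L-1)\ell/2$, and the jumps of $f_S^{1/2}$ are at least $1-\theta^{1/2}$. By (9),
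$$d^2\ge\frac{L-1}{L+1}\,\ell\,(1-\theta^{1/2})^2 .$$
The first assertion follows from (5).

For the second, observe a Poisson process of intensity $\nu\lambda_S$. Its total mean is at least $\nu(1-1/L)$, so it has at least $n$ points with probability tending to one, uniformly in $S$. Any $n$ of them, chosen at random, form a sample from $f_S$. It therefore suffices to prove (3) for randomized estimators in the Poisson experiment.

In that experiment the counts $Y_i$ in the $D_i$ are sufficient and independent. Writing $P_\mu$ for the Poisson law of mean $\mu$, the count $Y_i$ has law $P_a$ if $i\in S$ and $P_b$ otherwise. Note that $M=n^{\alpha+o(1)}$.

Under $P_x$, the variables $\log(P_x/P_b)$ and $\log(P_x/P_a)$ have means $\Lambda(x,b)$ and $\Lambda(x,a)$. Their variances are $O(L)$ by (7). By Chebyshev's inequality, on a set of $y$ whose $P_x$-probability tends to one,
$$P_b(y)\ge n^{-\eta\alpha-o(1)}P_x(y),\qquad P_a(y)\ge n^{-\eta\beta-o(1)}P_x(y). \tag{11}$$

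Let $\beta=0$, so that $x=a$. Compare $S=\emptyset$ with a uniformly chosen singleton. The likelihood ratio is $M^{-1}\sum W_i$, where $W_i=P_a(Y_i)/P_b(Y_i)$. Put $T=n^{\alpha'}$ with $\eta\alpha<\alpha'<\alpha$. Under $S=\emptyset$, the average of the $W_i1\{W_i\le T\}$ has mean tending to one by (11), and variance at most $T/M\to0$. The remainder is nonnegative with mean tending to zero. So the total variation distance between the two hypotheses tends to zero. They have 1 and 3 cells, which proves (3).

Let $\beta>0$. Put $\mu=n^{\beta'}$ with $\eta\beta<\beta'<\beta$, and include each $i$ in $S$ independently with probability $\mu/M$. Then $2|S|+1\le K_n$ with probability tending to one. Given the data, $|S|$ is a sum of independent Bernoulli variables, whose means $\pi_i=\Pr\{i\in S\mid Y_i\}$ are themselves independent. The posterior variance $V=\sum\pi_i(1-\pi_i)$ satisfies
$$EV=\sum_y\frac{\mu P_a(y)\,(M-\mu)P_b(y)}{\mu P_a(y)+(M-\mu)P_b(y)}\ge\frac12\sum_y\min\{\mu P_a(y),(M-\mu)P_b(y)\}\to\infty$$
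by (11). Since $\operatorname{Var}V\le EV$, we have $V\to\infty$ in probability. By Fourier inversion, no value of $|S|$ has posterior probability above
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos t)}\,dt,$$
which tends to zero in probability. The Bayes probability of a correct answer thus tends to zero, and (3) follows. □

PROOF OF THEOREM 1. Work on the event of Proposition 1. Part (a) is immediate, and so is part (b) if $k=1$.

Suppose a candidate $g$ passes at some level $j\le k$, and that some $J$ made up of $m\ge2$ cells of $f$ contains at most $m-2$ of its cutpoints. Apply Proposition 2 with any $v\ge0$ that is constant on the cells of the candidate. A family of kind (P) is controlled by T1 with $l=0$. A family of kind (E) is controlled by T2, with a loss of at most $2r+1$ from the integer parts. In both cases
$$\sum_{A\in\mathscr A}\Lambda(N(A),b(A))\le L+2\sigma. \tag{12}$$

Put $b_v(A)=1+n\int_Av^2$ and $Q=\sum_{\mathscr A}(a(A)^{1/2}-b_v(A)^{1/2})^2$. Both $f$ and $v$ are constant on each $A$, and $0\le(1+y)^{1/2}-y^{1/2}\le1$ for $y\ge0$. So (6) and Minkowski's inequality give $nd_J^2\le(1+2/r)(Q^{1/2}+2r^{1/2})^2$. For large $n$ this implies
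$$nd_J^2\le Q+14\sigma\qquad\text{whenever }Q\le3L. \tag{13}$$

Take $v=g^{1/2}$. By (1), (4) and (12),
$$Q\le\log(nk)+3\sigma\le3L. \tag{14}$$
Hence $nd^2\le nd_J^2\le\log(nk)+17\sigma$. By (5), this contradicts (2).

Under (2), therefore, any $m$ consecutive cells of $f$ contain at least $m-1$ cutpoints of $g$. Taking $J=[0,1]$ shows that $g$ has $k$ cells, so $\hat k=k$. Taking $J=(0,\tau_{j+1})$ and $J=(\tau_{j-1},1)$ gives the two bounds on $s_j$. □

PROOF OF THEOREM 2. (a) Since $\gamma^*\le2$, we may assume $\gamma<3$. Work on the event of Proposition 1 and suppose $\hat k<k$. The preceding argument then applies with $J=[0,1]$. By (5) and (13), it is enough to show that $Q\le\gamma'L$ for some fixed $\gamma'<\gamma$, since this contradicts $f\in\mathscr F_n(\gamma)$. We use the divergence $D_s$ of Lemma A.2 and omit the argument $A$.

Under H($\rho$), take $v=\min(g,\max_jh_j)^{1/2}$. Then $a/b_v\ge\rho$, and either $b_v=b$ or $a\le b_v\le b$. Lemma A.2, (4) and (12) give
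$$q_s(\rho)Q\le\sum D_s(a,b_v)\le\sum D_s(a,b)\le(1-s+s\beta+o(1))L .$$
Choose $s$ close enough to attaining the infimum that defines $\gamma^*$.

Under W($\alpha$), take $v=g^{1/2}$. By (14), $|a^{1/2}-b^{1/2}|\le(3L)^{1/2}$ on every interval of the family. A thick interval has $a\ge n^{1-\alpha}/(r+1)$, and hence $b\ge n^{1-\alpha}/(2r+2)$. An interval that is not thick occurs only in kind (P). It is then longer than its thick partner in the same cell of the candidate, so it obeys the same bound on $b$. It follows that $a/b\to1$ uniformly.

We may now use T1 with $2^l\ge n^{1-\alpha}/(4r+4)$. In T2 we have $\log k\le\alpha L$. So the right side of (12) improves to $(\alpha+o(1))L$, and Lemma A.2 gives
$$Q\le\Big(\frac{(1-s)\alpha+s\beta}{2s(1-s)}+o(1)\Big)L .$$
Since $\beta\le\alpha$, the infimum of the fraction over $1/2\le s<1$ is $\gamma^*$.

(b) Choose $\eta<1$ with $\eta\gamma^*>\gamma$. By Proposition 3, it suffices to find $a,x,b$ satisfying its hypotheses and $(b^{1/2}-a^{1/2})^2\ge\eta\gamma^*L$, such that the $f_S$ obey the chosen condition.

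Under W($\alpha$), put $s=\alpha^{1/2}/(\alpha^{1/2}+\beta^{1/2})$ and
$$b=4n^{1-\alpha},\qquad a^{1/2}=b^{1/2}-(\eta\gamma^*L)^{1/2},\qquad x^{1/2}=(1-s)b^{1/2}+sa^{1/2}.$$
Then $a/b\to1$. Conditions (7) follow because $\Lambda(x,y)\sim2(x^{1/2}-y^{1/2})^2$ as $x/y\to1$. Every cell of $f_S$ has probability at least $\theta\ell\ge n^{-\alpha}$.

Under H($\rho$) we use Proposition 3 with $\alpha=1$. If $\beta=0$, letting $s\to1$ shows that $\gamma^*\le(1-\rho^{1/2})^2/\Lambda(\rho,1)$. Take $b=\eta L/\Lambda(\rho,1)$ and $x=a=\rho b$.

If $0<\beta<1$, consider the continuous function
$$\kappa(\theta,s)=\frac{\Lambda(\theta^s,\theta)}{\Lambda(\theta^s,1)},\qquad0<\theta<1,\quad\frac12\le s\le1 .$$
At $s=1/2$ it tends to 1 as $\theta\to1$ and to 0 as $\theta\to0$. It vanishes at $s=1$. Decrease $\theta$ from 1 to $\rho$ with $s=1/2$ and then, if $\rho>0$, increase $s$ to 1. At some point of this path $\kappa(\theta,s)=\beta$. There $\theta\ge\rho$, and $q_s(\theta)=q_s(\rho)$ because $q_{1/2}$ is constant. Take
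$$b=\eta L/\Lambda(\theta^s,1),\qquad a=\theta b,\qquad x=\theta^sb .$$
Then (7) holds, and Lemma A.2 gives
$$(b^{1/2}-a^{1/2})^2=\frac{(1-s+s\beta)\eta L}{q_s(\rho)}\ge\eta\gamma^*L .$$

Finally let $\beta=1$. Replacing $\beta$ by $\beta_0<1$ reduces $\gamma^*$ to no less than $\beta_0\gamma^*$. Apply the preceding case to the subclass with at most $n^{\beta_0}$ cells, with $\beta_0$ close to 1. □

## APPENDIX

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $(0,n)$, and let $\tilde N(B)$ count those in $B$. Apply Bernstein's inequality to the intervals with integer endpoints, and bracket all other intervals by these. For a suitable absolute constant $c_0$, the event
$$\Omega=\big\{\,|\tilde N(B)-|B||\le c_0\big((L|B|)^{1/2}+L\big)\text{ for all intervals }B\subset(0,n)\big\}$$
then has probability at least $1-1/n$. Put
$$\Lambda^*(A)=\max\{\Lambda(\tilde N(A),b):\max(1,|A|)\le b\le|A|+1\}.$$
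Call $A$ *near* a set $Z$ if $\operatorname{dist}(A,Z)\le L|A|+L^2$. Let $U(Z)$ be the supremum of $\sum\Lambda^*(A)$ over families of at most $4r+2$ disjoint open subintervals of $(0,n)$ near $Z$.

LEMMA A.1. *For all $n$ above an absolute constant, every nonrandom $Z\subset[0,n]$ with at most $L^3$ points and every $0\le t\le L$,*
$$\Pr\big(\Omega\cap\{U(Z)>t+\sigma/2\}\big)\le e^{-t-\sigma/3}.$$

PROOF. Put $m=4r+2$. On $\Omega$, take a family near $Z$ and an admissible value $b_A$ for each member.

First suppose $|A|>L^4$. Let $h$ be the largest power of 2 not exceeding $|A|/L^3$, and let $A'$ be the largest subinterval of $A$ whose endpoints are multiples of $h$. Put $\Delta=\tilde N(A)-b_A$ and $\Delta'=\tilde N(A')-|A'|$. On $\Omega$,
$$|\Delta|+|\Delta'|\le c(L|A|)^{1/2},\qquad|\Delta-\Delta'|\le c|A|^{1/2}/L,\qquad0\le b_A-|A'|\le3|A|/L^3 .$$
The partial derivatives of $\Lambda(b+\Delta,b)$ in $\Delta$ and $b$ are $\log(1+\Delta/b)$ and $\log(1+\Delta/b)-\Delta/b$. Between the two points in question they are $O((L/|A|)^{1/2})$ and $O(L/|A|)$. So replacing $(A,b_A)$ by $(A',|A'|)$ changes the summand by at most 1. Make this replacement for all such intervals, and call the other intervals short.

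Put $y_A=\tilde N(A)/b_A$, which is at most $cL$ on $\Omega$. Let $\zeta$ equal $y_A$ on each $A$ and 1 elsewhere. Since $0\le b_A-|A|\le1$,
$$\sum_A\Lambda(\tilde N(A),b_A)\le m+\Phi(\zeta),\qquad\Phi(\zeta)=\sum_i\log\zeta(\xi_i)-\int_0^n(\zeta-1).$$
Cover each endpoint of a short interval by a closed interval of the grid with mesh $1/\lceil L\rceil$, and raise $\zeta$ to $\max\zeta$ there. This lowers $\Phi$ by at most $cm$.

The modified function has at most $4m$ jumps, and they lie in a nonrandom set $\Gamma$ of at most $cL^9$ points. Indeed, short intervals lie within $cL^5$ of $Z$, which allows $cL^6$ grid points per element of $Z$. The endpoints of an interval $A'$ are multiples of $h$ within $cL^4h$ of $Z$, and $h$ takes at most $cL$ values.

Almost surely no $\xi_i$ lies in $\Gamma$. Maximizing $\Phi$ over the heights between the jumps gives, on $\Omega$,
$$U(Z)\le cm+\max_{\mathscr B}G(\mathscr B),\qquad G(\mathscr B)=\sum_{B\in\mathscr B}\tilde N(B)\log\frac{\tilde N(B)}{|B|},$$
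where $\mathscr B$ ranges over the partitions of $(0,n)$ by at most $4m$ points of $\Gamma$.

Agrawal (2020) proved that a multinomial vector $(N_1,\dots,N_q)$ with $n$ trials and probabilities $p_i$ satisfies
$$E\exp\Big\{\lambda\sum_iN_i\log\frac{N_i}{np_i}\Big\}\le(1-\lambda)^{-(q-1)},\qquad0\le\lambda<1 .$$
With $\lambda=1-1/L$, this gives $\Pr\{G(\mathscr B)>y\}\le L^{4m}e^{2-y}$ for $y\le2L$. A union bound over at most $(cL^9)^{4m}$ partitions bounds the required probability by $\exp(-t-\sigma/2+cm\log L)$. Finally, $m\log L=o(\sigma)$. □

LEMMA A.2. *Let $1/2\le s<1$, $a,b>0$ and $x\ge0$, and put*
$$D_s(a,b)=(1-s)b+sa-a^sb^{1-s}=q_s(a/b)(a^{1/2}-b^{1/2})^2 .$$
*Then $(1-s)\Lambda(x,b)+s\Lambda(x,a)\ge D_s(a,b)$, with equality at $x=a^sb^{1-s}$. The function $D_s(a,b)$ is nondecreasing in $b\ge a$. The function $q_s$ is continuous, positive and nondecreasing on $[0,\infty)$, and $q_{1/2}\equiv1/2$. In particular (1) holds.*

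PROOF. The two sides of the inequality differ by $\Lambda(x,a^sb^{1-s})\ge0$. Also $\partial D_s/\partial b=(1-s)(1-(a/b)^s)$. The function $\varphi(y)=1-s+sy^2-y^{2s}$ has $\varphi(1)=\varphi'(1)=0$, and $\varphi''(y)=2s-2s(2s-1)y^{2s-2}$ is nondecreasing. Hence
$$q_s(y^2)=\int_0^1(1-t)\varphi''(1+t(y-1))\,dt$$
is continuous and nondecreasing for $y>0$. Its limit at zero is $q_s(0)=1-s>0$. □

The quantity $D_s$ is the Chernoff exponent of two Poisson laws. It plays a similar part in exact recovery for block models [Abbe and Sandon (2015)].

LEMMA A.3. *The estimator $\hat k$ can be computed with $n^{O(1)}$ arithmetic operations, comparisons and evaluations of elementary functions.*

PROOF. There are $O(n^3)$ pairs of a cell and a weight. For each, T1 and the score involve suprema over at most four endpoints. Specify for every endpoint the order statistic or spacing in which it lies. For an edge interval, specify also the end of the cell to which it is close. This gives $O(n^4)$ cases. In each case the counts are fixed, the constraints are linear, and $\sum\psi(A)$ is continuous and convex in the endpoints. The supremum over a nonempty case is thus the maximum over the boundedly many vertices of its closure.

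For each $j$, build candidates from left to right out of the cells that satisfy T1. To enforce T2, it is enough to record the current endpoint, the number of cells used and the last $2r$ scores. Admissible scores are integers in $[0,2L]$. So there are $O(n^2(2L+1)^{2r})=n^{2+o(1)}$ states, each with $O(n^2)$ continuations. □
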